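# Adaptive Recursive CFR Converges in Every Game Exactly When Its Two Factors Are Reciprocal

Claude

*Autonomous unpublished manuscript*

**Abstract**—Recursive CFR (ReCFR) solves two-player zero-sum imperfect information games without storing cumulative regrets. With a constant hyper-parameter $\lambda$, its exploitability is $O(1/\sqrt T)$. In practice, $\lambda$ is multiplied by $\beta_{amp}>1$ when the players' substitute payoffs have a positive sum, and by $\beta_{damp}<1$ otherwise. In this paper, we determine how far the guarantee extends to this rule. If $\beta_{amp}\beta_{damp}\ne1$, as for the published values $1.01$ and $0.99$, there is a fixed game with payoffs in $[-1,1]$ on which the exploitability tends to $2$, the largest possible value. If $\beta_{amp}\beta_{damp}=1$, the algorithm converges in every game, and the rate is $O(1/\sqrt T)$ provided that $\lambda$ stays above $e^{-O(\sqrt t)}$ at iteration $t$. A matching lower bound is proven on a fixed game. So no choice of the factors improves the worst-case rate.

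**Index Terms**—Game Theory, Counterfactual Regret Minimization, Adaptive Regularization, Lower Bounds.

## I. Introduction

Counterfactual Regret Minimization (CFR) [1] is a standard method for two-player zero-sum games with imperfect information. It stores a cumulative regret for every action at every information set. In large games, these regrets have to be approximated, which is expensive.

Liu, Li and Togelius [2] proposed Recursive CFR (ReCFR) to avoid this cost. ReCFR reconstructs substitute regrets from the average strategy, using the Recursive Substitute Values (RSVs) of Brown and Sandholm [3]. A hyper-parameter $\lambda$ controls the size of the substitute regrets. For constant $\lambda>0$, the exploitability after $T$ iterations is $O\big((\lambda^{1/2}+\lambda^{-1/2})/\sqrt T\big)$ [2, Corollary 2].

The best $\lambda$ in experiments is much smaller than this bound suggests. Therefore, [2] adapts $\lambda$ to keep the sum of the two substitute payoffs near zero. The parameter is multiplied by $\beta_{amp}$ when the sum is positive and by $\beta_{damp}$ otherwise. The values reported for the neural version are $1.01$ and $0.99$. The general regret bound of [2] charges for decreases of $\lambda$, and it does not establish convergence of this rule.

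It is natural to ask whether the guarantee can be extended to the adaptive algorithm, or even improved. We show that the answer depends on an exact relation between the factors. The pair $(1.01,\,1/1.01)$ converges in every game. The pair $(1.01,\,0.99)$ can produce asymptotically worst possible strategies, even with exact computation.

This paper makes three contributions:

- For all factors with $\beta_{amp}\beta_{damp}\ne1$ and every initial $\lambda>0$, a game is constructed on which the exploitability is at least $2-1/T$ for all $T$.
- For $\beta_{amp}\beta_{damp}=1$, convergence is proven in every game. The rate is $O(1/\sqrt T)$ under a weak lower bound on $\lambda$.
- For the same factors, a fixed game is constructed on which the rate is $\Theta(1/\sqrt T)$.

Section II reviews related work, and Section III defines the algorithm. Section IV gives the convergence result. The counterexample and the lower bound follow in Sections V and VI. The proofs are in the appendices.

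## II. Related Work

RSVs, and the condition that the substitute payoffs sum to at most zero, come from warm starting [3]. Liu et al. [4] interpret the ReCFR update as Follow the Regularized Leader (FTRL). Their $O(\sqrt T)$ regret guarantees assume nondecreasing parameters. Zhang et al. [5] enforce nondecreasing regret norms to accelerate regret matching, and Nguyen et al. [6] remove this requirement for a particular alternating predictive method. To our knowledge, neither convergence nor non-convergence has been proven for the rule of [2].

At $\lambda=0$, ReCFR is fictitious play. Wang [7] and Abernethy et al. [8] construct fixed games on which fictitious play converges at slow polynomial rates. We borrow their device of an extra action that is played only at the start and sets the initial scores. Bailey and Piliouras [9] show that discretization causes $\Theta(\sqrt T)$ regret for fixed-step gradient descent in matching pennies. Our lower bound uses the same effect, but must also control the feedback on $\lambda$.

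Continuous-time FTRL with a fixed regularizer has a conserved energy in zero-sum games [10]. Time averages can fail to converge when the game varies periodically [11], [12]. Ha and Luo [13, Appendix F] give an adaptive variant of optimistic Hedge with linear regret in a symmetric two-player game. In our counterexample, the game is fixed and zero-sum, and the rule intended to keep the values balanced makes the energy grow.

## III. Notations and Background

We consider finite two-player zero-sum games with perfect recall, positive chance probabilities, and payoffs $u_p\in[-1,1]$. As in [2], a player acts at the root. At an information set (infoset) $I$ of player $p$, the actions are $A(I)$ and the range of reachable payoffs is $\Delta(I)$. The range at the root is $\Delta>0$.

For a profile $\sigma$, let $\pi_p^\sigma(I)$ be the player's own reach probability. Let $\pi_{-p}^\sigma(I)$ be the reach of the opponent and chance, summed over the histories in $I$. The usual reach-weighted average of $\sigma^1,\dots,\sigma^t$ is $\bar\sigma^t$. The total exploitability is
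$$\epsilon(\sigma)=\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)+\max_{\sigma_2'}u_2(\sigma_1,\sigma_2')\in[0,2].$$

### A. Recursive CFR

We multiply all RSVs at iteration $t$ by $t$. Let $n_t(I)=\sum_{k\le t}\pi^{\sigma^k}_{-p}(I)$. Let $Succ(I,a)$ be the next infosets of player $p$ after action $a$, and let $Z(I,a)$ be the terminal histories reached before $p$ acts again. For a parameter $\lambda>0$, the RSVs satisfy
$$V(I,a)=\sum_{z\in Z(I,a)}\sum_{k\le t}\pi^{\sigma^k}_{-p}(z)u_p(z)+\sum_{I'\in Succ(I,a)}V(I'),\tag{1}$$
$$\sum_{a\in A(I)}\big(V(I,a)-V(I)\big)_+^2=\lambda\,\Delta^2(I)\,|A(I)|\,n_t(I).\tag{2}$$
The profile $\sigma_t^\lambda$ chooses actions in proportion to $(V(I,a)-V(I))_+$. If $\Delta(I)=0$, then $V(I)=\max_aV(I,a)$ and a maximizing action is chosen.

The substitute payoff $V_p$ is the right side of (1) applied to the start of the game. We write $\Psi_t(\lambda)=V_1+V_2$. In [2], a single-action decision is prepended for the second player. Applying (2) there would lower $\Psi_t(\lambda)$ by $\Delta\sqrt{\lambda t}$. All our results hold under either convention.

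### B. The Adaptive Rule

Fix $\lambda_1>0$ and $\beta_{amp}>1>\beta_{damp}>0$. *Adaptive ReCFR* starts from the uniform profile $\sigma^1$ and sets
$$\sigma^{t+1}=\sigma_t^{\lambda_t},\qquad
\lambda_{t+1}=\begin{cases}\beta_{amp}\lambda_t,&\Psi_t(\lambda_t)>0,\\ \beta_{damp}\lambda_t,&\Psi_t(\lambda_t)\le0.\end{cases}\tag{3}$$
Put $\alpha=\frac12\ln\beta_{amp}$ and $\delta=-\frac12\ln\beta_{damp}$. The factors are *reciprocal* if $\beta_{amp}\beta_{damp}=1$, that is, if $\alpha=\delta$.

## IV. Revisiting the Sum of Substitute Payoffs

Define the antisymmetric function $F(\sigma,\tau)=u_1(\sigma_1,\tau_2)-u_1(\tau_1,\sigma_2)$. Then $|F|\le\Delta$ and
$$G_t:=t\,\epsilon(\bar\sigma^t)=\max_\sigma\sum_{k\le t}F(\sigma,\sigma^k).$$
The first lemma is a version of the FTRL interpretation in [4].

**Lemma 1.** *Let $Q_t(\sigma)=\sum_p\sum_{I\text{ of }p}\pi_p^\sigma(I)\Delta(I)\sqrt{|A(I)|n_t(I)}\,\|\sigma(I)\|_2$. Then*
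$$\Psi_t(\lambda)=\max_\sigma\Big\{\sum_{k\le t}F(\sigma,\sigma^k)-\sqrt\lambda\,Q_t(\sigma)\Big\},\tag{4}$$
*and $\sigma_t^\lambda$ attains the maximum. Moreover, $Q_t$ is nondecreasing in $t$, and $\Delta\sqrt t\le Q_t\le C\sqrt t$ for a constant $C$ depending only on the game.*

For $\lambda<\mu$, it follows that
$$\Psi_t(\lambda)-\Psi_t(\mu)\ge(\sqrt\mu-\sqrt\lambda)\Delta\sqrt t,\tag{5}$$
$$\Psi_t(\lambda)\le G_t\le\Psi_t(\lambda)+C\sqrt{\lambda t},\tag{6}$$
$$\Psi_{t+1}(\lambda)\le\Psi_t(\lambda)+\Delta,\qquad\Psi_t(\lambda)\le\Delta(t-\sqrt{\lambda t}).\tag{7}$$
By (6), a nonpositive sum certifies small exploitability when $\lambda$ is small compared with $t$. So we need to know whether the rule can keep driving $\lambda$ upward. With reciprocal factors, it tends to alternate between two values, and the next lemma applies.

**Lemma 2.** *Suppose $\lambda_s,\dots,\lambda_{T-1}$ alternate between $\lambda,\mu\ge1$. Then, for a constant $C$ depending only on the game,*
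$$\Psi_T(\lambda)+\Psi_T(\mu)\le\Psi_s(\lambda)+\Psi_s(\mu)+C\sqrt T.$$

To pass through a pair $\lambda<\mu$, the algorithm must go from $\Psi(\lambda)\approx0$ to $\Psi(\mu)>0$. By (5), this requires a large increase in the sum when $\lambda$ is large. Lemma 2 rules this out.

**Theorem 1.** *If the factors are reciprocal, then $\epsilon(\bar\sigma^T)\to0$ in every game and for every $\lambda_1>0$. If also $\lambda_t\ge e^{-O(\sqrt t)}$, then $\epsilon(\bar\sigma^T)=O(1/\sqrt T)$.*

The proofs are given in Appendix A.

## V. A Counterexample for Non-Reciprocal Factors

By (4), an action that leads to many infosets carries a large penalty. We use this to give different actions different sensitivities to $\lambda$.

### A. The Games

A *planar system* is a finite set of *ordinary actions* $i$, each with a vector $b_i\in\mathbb R^2$ and a rational cost $c_i>0$. Write $(x,y)\wedge(x',y')=xy'-yx'$. For $S\in\mathbb R^2$, define the *levels* and their maximum by
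$$\ell_i(S)=\frac{b_i\wedge S}{c_i},\qquad r(S)=\max_i\ell_i(S).$$
We require $r(S)>0$ for $S\ne0$.

Add three *special actions*, called seed, win and lose, and let $N$ be the total number of actions. Define an antisymmetric matrix $M$ as follows. For ordinary $i,j$,
$$M_{ij}=\eta\,b_i\wedge b_j,\qquad M_{i,\mathrm{seed}}=N\,b_i\wedge S_0 .$$
Win earns $1$ against every other action, and every other action earns $1$ against lose. We fix $S_0\neq0$ small enough that $|M_{i,\mathrm{seed}}|\le1$, and later take $\eta>0$ small. The ordinary block is a disc game [14].

Choose $D$ so that $d_i=Dc_i$ is an integer for every ordinary action. Special actions have a common integer $d_i=d_*$. The game has three stages:

1. The players choose actions $i$ and $j$ without observing each other.
2. Player 1 privately receives a uniform card from $d_i^2$ cards and makes a hidden binary choice. Player 2 does the same with $d_j^2$ cards. These cards and choices do not affect the payoff.
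3. Player 1 receives $M_{ij}$ if $i\ne j$. If $i=j$, a fair coin gives the payoff $\pm1$.

The coin makes $\Delta(I)=2$ everywhere. By symmetry, both players use the same distribution $\sigma^t(i)$ over first actions. Put $\rho_t=2D\sqrt{\lambda_tt}$.

At a card infoset after action $i$, we have $n_t(I)=t/d_i^2$, and the two actions have equal RSVs. Thus (2) gives $V(I)=V(I,a)-2\sqrt{\lambda_tt}/d_i$. Summing over the cards, the RSV of the first action $i$ is
$$\sum_{k\le t}\sum_jM_{ij}\sigma^k(j)-d_i\rho_t/D.\tag{8}$$

Suppose the special actions are played only in the first, uniform iteration. The contributions of win and lose to an ordinary action then cancel, and the algorithm becomes
$$S_t=S_0+\eta\sum_{k\le t}\sum_i\sigma^k(i)b_i,\qquad q_i^t=c_i\big(\ell_i(S_t)-\rho_t\big),\tag{9}$$
$$\sum_i(q_i^t-\nu_t)_+^2=N\rho_t^2/D^2,\qquad\sigma^{t+1}(i)\propto(q_i^t-\nu_t)_+.\tag{10}$$
Here $i$ ranges over ordinary actions, $\sigma^1(i)=1/N$, and (3) is applied with $\Psi_t(\lambda_t)=2\nu_t$. We call this the *reduced process*, and we call $q_i^t$ the *score* of $i$. The reduced process does not depend on $d_*$.

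**Lemma 3.** *Suppose the cumulative payoff of every special action against the reduced process is at most $C\rho_t$ for all $t\geq1$. Then, for large $d_*$, adaptive ReCFR follows the reduced process.*

### B. Properties of the Reduced Process

For large $D$, the substitute payoffs balance near $\rho_t=r(S_t)$. Define
$$\theta_t=\ln\frac{\rho_t}{r(S_t)},\qquad\chi_t=\frac12\ln\frac{t+1}{t}-\ln\frac{r(S_{t+1})}{r(S_t)}.$$
Then $\theta_{t+1}-\theta_t$ equals $\alpha+\chi_t$ or $-\delta+\chi_t$.

**Lemma 4.** *Fix $0<\xi<\min(\alpha,\delta)$ and $D\ge2N/(\xi\min_ic_i)$. The rule increases $\lambda$ if $\theta_t<-\xi/2$ and decreases it if $\theta_t\ge0$. There are constants $t_1,\Lambda$ such that the following holds for all small $\eta$. If $r(S_s)\ge\Lambda\eta$ for $t_1\le s\le t$, then, for these $s$,*
$$|\chi_s|\le\xi/2,\qquad\theta_s\in[-\delta-\xi,\alpha+\xi].$$

Call $(\theta_1,\dots,\theta_B)\in[-\delta,\alpha]^B$ an *ideal block* if each consecutive difference is $\alpha$ or $-\delta$. We seek a system in which every ideal block pushes $S$ outward.

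**Definition 1.** A planar system is a *pump* if there are an integer $B$ and finitely many linear functions $W_k$ with two properties. First, $W=\max_kW_k$ is positive away from the origin. Second,
$$\sum_{l=1}^BW_k(b_{J_l})>0\tag{11}$$
whenever $S\ne0$, $W_k(S)=W(S)$, $(\theta_l)$ is an ideal block, and each $J_l$ maximizes $c_i(\ell_i(S)-e^{\theta_l}r(S))$ over $i$.

**Lemma 5.** *For a pump, $D$ and $\eta$ can be chosen so that $\inf_{t\ge1}\rho_t/t>0$ in the reduced process.*

### C. Two Pumps

**Proposition 1.** *If $\alpha/\delta$ is not an integer, there is a pump with four ordinary actions.*

This covers $(1.01,0.99)$, for which $0<\alpha/\delta<1$. The four actions beat each other cyclically and have rapidly decreasing costs. An expensive action remains in use after it has been overtaken, because it is chosen whenever $\rho_t$ dips. Each of the three changes to a cheaper action therefore happens late and increases $r$. The one change back to the most expensive action happens early, but loses less than the other three gain.

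For an integer ratio, the dips can be arbitrarily shallow. A different system is needed.

**Proposition 2.** *If $\alpha/\delta\in\{2,3,\dots\}$, there is a pump.*

Here $\rho_t$ exceeds $r(S_t)$ on average. A long chain of slightly more expensive actions turns this excess into growth, and one further action restarts the chain. Lemmas 3–5 and both propositions are proven in Appendix B.

**Theorem 2.** *If $\beta_{amp}\beta_{damp}\ne1$, then for every $\lambda_1>0$ there is a game, in which each player acts twice, such that*
$$\epsilon(\bar\sigma^T)\ge2-1/T\qquad\text{for all }T\ge1.$$

*Proof.* Take a pump from Proposition 1 or 2. By Lemma 5, $t=O(\rho_t)$. Every cumulative payoff is at most $t$, so Lemma 3 applies. Hence $\bar\sigma^T$ gives win the probability $1/(NT)$. Either player earns $1-1/(NT)$ by deviating to win. ∎

Theorems 1 and 2 together classify the factors.

**Corollary 1.** *For any $\lambda_1>0$, adaptive ReCFR converges in every game if and only if $\beta_{amp}\beta_{damp}=1$.*

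## VI. A Lower Bound for Reciprocal Factors

Reciprocal factors preserve convergence, but they do not improve its worst-case order.

**Theorem 3.** *If $\beta_{amp}\beta_{damp}=1$, then for every $\lambda_1>0$ there is a game in which $\inf_t\lambda_t>0$ and $\epsilon(\bar\sigma^T)=\Theta(1/\sqrt T)$.*

The game is built from rock-paper-scissors with equal costs. While $\lambda$ alternates, every change of the leading action adds a fixed amount to $r$. This prevents $\lambda$ from falling through a sufficiently low pair of values. The proof is given in Appendix C.

### A. Discussion

**The warm-starting condition.** In Theorem 2, Lemma 5 and (7) give $\lambda_t=\Theta(t)$. Hence $\Psi_t(\lambda_t)\le0$ on an asymptotic fraction $\alpha/(\alpha+\delta)$ of the iterations. The condition of [3] thus keeps being met, at values of $\lambda$ for which (6) gives no information.

**The condition in Theorem 1.** It can be enforced by not letting $\lambda$ fall below $\lambda_1\beta_{damp}^k$, for any fixed integer $k\geq0$. The proof is unchanged under this modification. Without a floor, we do not know whether the rate holds unconditionally.

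**Size of the games.** The games do not depend on $T$. They depend on the factors and on $\lambda_1$, and their decks are very large. Our results concern the worst case of the exact algorithm and do not contradict the poker experiments of [2].

## VII. Conclusion

The convergence guarantee of ReCFR extends to its adaptive rule exactly when the two factors are reciprocal. Every other pair can approach the maximal exploitability, and no pair improves the worst-case rate $1/\sqrt T$. This supports setting $\beta_{damp}=1/\beta_{amp}$ in implementations. It remains open how small a non-convergent game can be, and whether it can be a matrix game.

## References

[1] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione, "Regret minimization in games with incomplete information," NIPS, 2007.

[2] W. Liu, B. Li, and J. Togelius, "Model-free neural counterfactual regret minimization with bootstrap learning," arXiv:2012.01870.

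[3] N. Brown and T. Sandholm, "Strategy-based warm starting for regret minimization in games," AAAI, 2016.

[4] W. Liu, H. Jiang, B. Li, and H. Li, "Equivalence analysis between counterfactual regret minimization and online mirror descent," arXiv:2110.04961.

[5] B. H. Zhang, I. Anagnostides, and T. Sandholm, "Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games," preprint, 2025.

[6] A. D. Nguyen, I. Anagnostides, B. H. Zhang, and T. Sandholm, "On the convergence of alternating regret matching algorithms," arXiv:2611.02521.

[7] Y. Wang, "Tie-breaking agnostic lower bound for fictitious play," arXiv:2507.09902.

[8] J. Abernethy, J. Lazarsfeld, and A. Wibisono, "Arbitrarily slow polynomial convergence of fictitious play," arXiv:2610.08768.

[9] J. P. Bailey and G. Piliouras, "Fast and furious learning in zero-sum games: Vanishing regret with non-vanishing step sizes," NeurIPS, 2019.

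[10] P. Mertikopoulos, C. Papadimitriou, and G. Piliouras, "Cycles in adversarial regularized learning," SODA, 2018.

[11] T. Fiez, R. Sim, S. Skoulakis, G. Piliouras, and L. Ratliff, "Online learning in periodic zero-sum games," NeurIPS, 2021.

[12] Y. Fujimoto, K. Ariu, and K. Abe, "Synchronization in learning in periodic zero-sum games triggers divergence from Nash equilibrium," AAAI, 2025.

[13] J. Ha and H. Luo, "Cautiously adaptive optimistic Hedge in general-sum games: Constant regret and (doubly) exponential improvement," arXiv:2611.41020.

[14] D. Balduzzi et al., "Open-ended learning in symmetric zero-sum games," ICML, 2019.

[15] C. Harris, "On the rate of convergence of continuous-time fictitious play," *Games and Economic Behavior*, vol. 22, 1998.

## Appendix A: Proofs for Convergence

In this appendix, $C$ denotes constants that are independent of $t$, $T$ and $\lambda$.

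### A. Proof for Lemma 1

Let $\varrho(I)^2$ be the right side of (2), and let $q=V(I,\cdot)$. For any probability vector $x$,
$$x\cdot q-V(I)\le x\cdot(q-V(I))_+\le\varrho(I)\|x\|_2,$$
with equality throughout at $x=\sigma_t^\lambda(I)$. So $V(I)=\max_x\{x\cdot q-\varrho(I)\|x\|_2\}$.

Substitute this into (1), from the leaves upward. Each RSV becomes a maximum over the player's remaining decisions. The objective is the cumulative counterfactual payoff minus the penalties $\varrho(I')\|\sigma(I')\|_2$, each weighted by the player's own probability of continuing to $I'$. Adding the formulas for $V_1$ and $V_2$ gives (4).

Finally, $n_t(I)$ is nondecreasing and at most $t$. The root alone contributes at least $\Delta\sqrt t$ to $Q_t$, because $\sqrt{|A(I)|}\,\|\sigma(I)\|_2\ge1$. ∎

### B. Proof for Lemma 2

Let $d(\sigma,\sigma')=\sum_I\Delta(I)\|\sigma(I)-\sigma'(I)\|_1$. Changing one infoset at a time shows that $|F(\tau,\sigma)-F(\tau,\sigma')|\le d(\sigma,\sigma')$. Put
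$$m_t=\sum_I\Big(\sqrt{n_{t+1}(I)}-\sqrt{n_t(I)}\Big),\qquad\text{so that}\quad\sum_{t<T}m_t\le C\sqrt T.$$

Fix $\lambda\ge1$ and an infoset with $\Delta(I)>0$. By the maximum formulas in the preceding proof, $V(I,a)$ and $V(I)$ change from time $t$ to $t+1$ by at most $n_{t+1}(I)-n_t(I)+C\sqrt\lambda\,m_t$. For nonzero nonnegative vectors $z,z'$,
$$\left\|\frac z{\|z\|_1}-\frac{z'}{\|z'\|_1}\right\|_1\le\frac{2\|z-z'\|_1}{\|z'\|_2}.$$
Using (2) and $n_{t+1}(I)\ge n_1(I)>0$, we obtain
$$\|\sigma_{t+1}^\lambda(I)-\sigma_t^\lambda(I)\|_1\le C\,\frac{n_{t+1}(I)-n_t(I)+\sqrt\lambda\,m_t}{\sqrt{\lambda n_{t+1}(I)}}\le Cm_t.$$
Hence $d(\sigma_t^\lambda,\sigma_{t+1}^\lambda)\le Cm_t$, uniformly in $\lambda\ge1$.

Now suppose $\lambda_t=\lambda$ and $\lambda_{t+1}=\mu$. For $\nu\in\{\lambda,\mu\}$, Lemma 1 gives
$$\Psi_{t+2}(\nu)-\Psi_t(\nu)\le F(\sigma^\nu_{t+2},\sigma^\lambda_t)+F(\sigma^\nu_{t+2},\sigma^\mu_{t+1}).$$
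Replace the second arguments by $\sigma_{t+2}^\lambda$ and $\sigma_{t+2}^\mu$, at a cost of $C(m_t+m_{t+1})$. After summing over $\nu$, the four terms cancel by antisymmetry. Sum over consecutive pairs of iterations, and use (7) for a possible last iteration. ∎

### C. Proof for Theorem 1

Write $\beta=\beta_{amp}$, so that $\lambda_t\in\lambda_1\beta^{\mathbb Z}$. We first control the iterations at which $\lambda_t$ is small.

**Lemma A.1.** *Let $h(T)=\max\big(\{0\}\cup\{G_t:t\le T,\ \lambda_t\le1\}\big)$. Then $h(T)=o(T)$. If $\lambda_t\ge e^{-O(\sqrt t)}$, then $h(T)=O(\sqrt T)$.*

*Proof.* Let $t\le T$ and $\lambda_t\le1$. Let $s<t$ be the last iteration with $\Psi_s(\lambda_s)\le0$. If there is none, put $s=0$ and $G_0=0$. If $s>0$, then $\lambda_s\le\beta$. In both cases $G_s\le C\sqrt T$, by (6). The parameter increases from iteration $s+1$ to $t$, so $t-s\le1+\log_\beta(1/\lambda_{s+1})$. Since $G$ grows by at most $\Delta$ per iteration, the second claim follows.

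For the first claim, we use the standard continuous-time argument for fictitious play (see [15]). In sequence form, the profiles form a polytope, and $F$ is an antisymmetric bilinear form. Let $H(Y)=\max_\sigma F(\sigma,Y)$. Let $Y_T$ interpolate linearly between the values $Y_T(k/T)=\frac1T\sum_{j\le k}\sigma^j$. Thus $H(Y_T(k/T))=G_k/T$.

Suppose $h(T)\ge cT$ along a sequence, with $c>0$, and take $t$ attaining $h(T)$. The paths are uniformly Lipschitz. Along a subsequence, $Y_T\to Y$ uniformly, $s/T\to\tau_0$ and $t/T\to\tau_1$. Then $H(Y(\tau_0))=0$ and $H(Y(\tau_1))\ge c$.

For $s<k<t$, we have $\lambda_k\le1$. By Lemma 1, $\sigma^{k+1}$ maximizes $F(\cdot,Y_T(k/T))$ up to $C/\sqrt T$. So a difference quotient of $Y$ over $[\tau,\tau']\subset(\tau_0,\tau_1)$ is a profile that maximizes $F(\cdot,Y(\tau))$ up to $O(\tau'-\tau)$. Hence $\dot Y(\tau)$ is an exact maximizer wherever it exists.

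The function $H(Y(\cdot))-F(\dot Y(\tau),Y(\cdot))$ is therefore nonnegative and vanishes at $\tau$. It follows that $(H\circ Y)'=F(\dot Y,\dot Y)=0$ almost everywhere on $(\tau_0,\tau_1)$. This is a contradiction. ∎

We now prove the theorem. Take $\lambda\in\lambda_1\beta^{\mathbb Z}$ with $\lambda\ge\max(1,\lambda_1)$, and put $\mu=\beta\lambda$. Suppose $T$ is the first iteration with $\Psi_T(\mu)>0$. Then $\lambda_t\le\mu$ for $t\le T$. Also, $\mu<T$ and $\Psi_1(\lambda)\le0$ by (7).

Let $s<T$ be the last iteration with $\Psi_s(\lambda)\le0$. Let $s_1$ be the first iteration in $(s,T]$ with $\lambda_{s_1}\ge\lambda$, or $T$ if there is none. Since $\Psi_t$ is decreasing in its argument, the parameter increases on $(s,s_1]$. From $s_1$ to $T$, it alternates between $\lambda$ and $\mu$.

Let $s_0$ be the last iteration in $(s,s_1]$ with $\lambda_{s_0}\le1$, or $s$ if there is none. Then $\Psi_{s_0}(\lambda)\le h(T)$ and $s_1-s_0\le1+\log_\beta T$. By (7), $\Psi_{s_1}(\lambda)\le h(T)+C\sqrt T$. Now (5) and Lemma 2 give
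$$(\sqrt\beta-1)\Delta\sqrt{\lambda T}\le\Psi_T(\lambda)+\Psi_T(\mu)\le2h(T)+C\sqrt T.$$
Thus $\sqrt\lambda\le C_1(1+h(T)/\sqrt T)$ for a constant $C_1$.

Given any horizon $T$, put $\bar h(T)=\max_{t\le T}h(t)/\sqrt t$. Choose the smallest admissible $\lambda$ with $\sqrt\lambda>C_1(1+\bar h(T))$. The argument above shows that $\Psi_t(\beta\lambda)\le0$ for all $t\le T$. By (6),
$$\epsilon(\bar\sigma^T)\le C\,\frac{1+\bar h(T)}{\sqrt T}.$$
By Lemma A.1, $\bar h(T)=o(\sqrt T)$ in general, and $\bar h$ is bounded under the additional condition. ∎

## Appendix B: Proofs for the Counterexample

We repeatedly use the following consequence of (10):
$$\max_iq_i^t-\sqrt N\rho_t/D\le\nu_t<\max_iq_i^t.\tag{B.1}$$

### A. Proof for Lemma 3

Since $r\ge0$, (B.1) gives $\nu_t\ge-(\max_ic_i+N/D)\rho_t$. Take $d_*/D>C+\max_ic_i+N/D$. If the two processes agree up to iteration $t$, then (8) is below $\nu_t$ for every special action. These actions contribute nothing to (2), so $\nu_t$ is also its solution in the full game. The next strategy and parameter therefore agree. ∎

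### B. Proof for Lemma 4

An increase implies $\max_iq_i^t>0$, and hence $\theta_t<0$. A decrease implies $\max_iq_i^t\le N\rho_t/D$, under either convention in Section III. Applying this to an action of maximal level gives $r(S_t)/\rho_t\le1+\xi/2$. Hence $\theta_t\ge-\xi/2$.

The function $r$ is Lipschitz, and $S_t$ moves by $O(\eta)$ per iteration. So, for large $\Lambda$, we have $|\chi_s|\le\xi/2$ whenever $s\ge t_0:=\lceil2/\xi\rceil$ and $r(S_s)\ge\Lambda\eta$. At such iterations, an increase raises $\theta$ and ends below $\alpha+\xi$. A decrease lowers $\theta$ and ends at or above $-\delta-\xi$. Thus $[-\delta-\xi,\alpha+\xi]$ is invariant. Outside it, $\theta$ moves toward it by at least $\min(\alpha,\delta)/2$ and cannot jump over it.

As $\eta\to0$, we have $S_s\to S_0$ on every bounded range of iterations. Also, $\rho_{t_0}$ belongs to a finite set independent of $\eta$. So $|\theta_{t_0}|$ is bounded, and the interval is reached by an iteration $t_1$ independent of small $\eta$. ∎

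### C. Proof for Lemma 5

There is $\xi\in(0,\min(\alpha,\delta))$ such that (11) remains true under three simultaneous relaxations:

- The entries of the block lie in $[-\delta-\xi,\alpha+\xi]$.
- The differences are within $\xi$ of $\alpha$ or $-\delta$.
- Each $J_l$ is optimal up to $\xi r(S)$.

Otherwise, take violations with $\xi\to0$ and normalize $\|S\|=1$. Along a subsequence, $k$ and $(J_l)$ are constant while $S$ and $(\theta_l)$ converge. The limit violates Definition 1. Since the left side of (11) has finitely many possible values, it is at least some $\gamma>0$ under these relaxations.

Choose $D$ as in Lemma 4, with $Ne^{\alpha+\xi}/D\le\xi/4$. For small $\eta$, we have $W(S_{t_1})\ge W(S_0)/2$. We proceed by induction over blocks of $B$ iterations.

Suppose a block starts at $t$ with $W(S_t)\ge W(S_0)/2$, and Lemma 4 has applied so far. Both $W$ and $r$ are comparable to the Euclidean norm, and $S$ moves by $O(\eta)$ in the block. So Lemma 4 continues to apply. For $t\le s<t+B$, (B.1) shows that every action in the support of $\sigma^{s+1}$ maximizes
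$$c_i\big(\ell_i(S_t)-e^{\theta_s}r(S_t)\big)$$
up to $\xi r(S_t)/4+O(\eta)\le\xi r(S_t)$. Take $k$ with $W_k(S_t)=W(S_t)$. Averaging the relaxed inequality over these supports gives
$$W(S_{t+B})\ge W_k(S_{t+B})\ge W(S_t)+\eta\gamma.$$
This completes the induction and shows that $r(S_t)=\Omega(t)$. Finally, $\rho_t\ge e^{-\delta-\xi}r(S_t)$ for $t\ge t_1$, and the earlier $\rho_t$ are positive. ∎

### D. Proof for Proposition 1

In an ideal block, $\theta_l\equiv\theta_1+(l-1)\alpha$ modulo $\alpha+\delta$. If $\alpha/\delta$ is irrational, the multiples of $\alpha$ are dense on this circle. If its reduced denominator is $m\ge2$, they form a grid of spacing $\delta/m$. In both cases, finitely many multiples meet every open arc of length $3\delta/5$. So there is $B$ such that every ideal block of length $B$ has an entry in $(-\delta,-2\delta/5)$. Call such an entry *deep*.

Let $c_i=K^{4-i}$ for $i=1,\dots,4$, where $K$ is a large integer. Let the vectors $b_i/c_i$ be $(1,0),(0,-1),(-1,0),(0,1)$. With subscripts modulo 4,
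$$\ell_{i+2}=-\ell_i,\qquad\ell_{i+1}(b_i)=c_i,\qquad\ell_i(b_i)=0.$$

Put $\omega=e^{-3\delta/8}$. Choose $\kappa>0$ so small that
$$\omega\ge e^{-2\delta/5}+2\kappa,\qquad\kappa<\omega^3\le e^{-\delta}-2\kappa,\qquad\omega^{-1}>1+\kappa.$$
Let $\zeta=\kappa\omega^4/2$, take $K>\max\{(1+e^\alpha)/\kappa,\ B/\zeta\}$, and define
$$W_k=\omega^k(\ell_k+\zeta\ell_{k+1}),\qquad k=1,\dots,4.$$
Their maximum is positive away from the origin. The values of $\omega^{-k}W_k$ at $b_{k-1},b_k,b_{k+1},b_{k+2}$ are, respectively,
$$c_{k-1},\qquad\zeta c_k,\qquad-c_{k+1},\qquad-\zeta c_{k+2}.\tag{B.2}$$

Normalize $r(S)=1$, and suppose $W_k(S)=W(S)$. Then
$$\ell_k\ge\omega^{j-k}\ell_j-\kappa\qquad(j=1,\dots,4).\tag{B.3}$$
Taking $j$ with $\ell_j=1$ shows that $\ell_k>0$, so $\ell_{k+2}<0$.

An action $j\le3$ with $\ell_j\le e^{-\delta}-\kappa$ is never chosen. Indeed, its score is at most $-K\kappa$, whereas action 4 scores at least $-1-e^\alpha$. Call such an action *excluded*.

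*Case 1: $k=4$.* By (B.3), $\ell_1\le\omega^3+\kappa$. Also $\ell_2<0$. Actions 1 and 2 are excluded, so every term of (11) is positive.

*Case 2: $k=1$ and $\ell_4=1$.* Actions 2 and 3 have negative levels and are excluded. Again every term is positive.

*Case 3: all other situations.* Here $k\le3$ and $\ell_{k-1}<1$. For $k=2,3$, the latter follows from (B.3). The maximal level is thus attained at $k$ or $k+1$, so
$$\ell_k\ge\omega-\kappa\ge e^{-2\delta/5}+\kappa.$$
At a deep entry, action $k$ scores at least $\kappa c_k>c_{k+1}$. It beats all cheaper actions, and it beats action $k+2$, whose score is negative. By (B.2), this entry contributes at least $\omega^k\zeta c_k$.

Every other entry contributes at least $-\omega^kc_{k+1}$. For $k=3$, this uses the fact that action 1 is excluded. The sum is at least $\omega^kc_k(\zeta-B/K)>0$. ∎

### E. Proof for Proposition 2

Let $\alpha=m\delta$ with $m\ge2$, and let $B=m+1$. The entries of an ideal block are distinct and differ by multiples of $\delta$. Their order does not matter in (11), so sort them increasingly. Then
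$$\theta_l\ge(l-2)\delta,\qquad\theta_1\le0.\tag{B.4}$$
The numbers $e^{(l-2)\delta}$ have mean greater than 1, since $e^{-\delta}+1+e^\delta>3$. Choose $0<\vartheta_l<e^{(l-2)\delta}$ with mean $\bar\vartheta>1$.

*Step 1: a concave curve.* Take a rational $c\in(1,\bar\vartheta)$ and put $c_i=c^i$. Define
$$Y_0=1,\qquad R_i=Y_i/c_{i+1},\qquad Y_{i+1}=Y_i+(c_{i+1}-c_i)\bar\vartheta R_i.$$
Then $Y_{i+1}/Y_i=1+(c-1)\bar\vartheta/c>c$. So $R_i$ is increasing, and we can fix $n$ with $Y_n/c_n>4e^\delta$. For $s>1$ and $0\le j\le n$, let
$$L_j=\sum_{i=j}^{n-1}\frac{c_{i+1}-c_i}{s^i},\qquad
f(x)=1+\sum_{i=0}^{n-1}\frac{c_{i+1}-c_i}{B}\sum_{l=1}^B\min\Big(\frac x{s^i},\vartheta_lR_i\Big).$$
The function $f$ is concave and piecewise linear. It equals $1+L_0x$ for $x\le0$ and $Y_n$ for large $x$.

Put $x_{-1}=0$ and $x_j=s^jR_j\max_l\vartheta_l$. Fix $s$ so large that $x_j\le s^{j+1}R_0\min_l\vartheta_l$ for all $j<n$. Define $\hat r(x)=\max_j(f(x)-L_jx)/c_j$. We claim that, for $i<n$,
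$$0\le x\le s^i\vartheta_lR_i\quad\Longrightarrow\quad\hat r(x)\ge R_0\ \text{ and }\ x\le s^i\vartheta_l\hat r(x).\tag{B.5}$$
Such an $x$ lies in $[x_{j-1},x_j]$ for some $j\le i$. There, the terms of $f$ with index below $j$ are constant, and those with index above $j$ are linear. So $f(x)-L_{j+1}x\ge Y_j$ and $\hat r(x)\ge R_j$. This proves the claim if $j=i$. If $j<i$, use $x\le x_j\le s^i\vartheta_lR_0$.

*Step 2: the system.* We take $\zeta>0$ small, and then an integer $K\geq c_n$ large. The *chain actions* $i=0,\dots,n$ have $b_i=(1,L_i+\zeta^2)$ and cost $c_i$. The *return action* has $b_*=-K(1,\zeta+\zeta^2)$ and cost $K$. At $S=(x,y)$,
$$\ell_i=\frac{y-(L_i+\zeta^2)x}{c_i},\qquad\ell_*=(\zeta+\zeta^2)x-y.$$
Since $L_n=0<\zeta<L_0$, the levels $\ell_0,\ell_n,\ell_*$ are all nonpositive only at the origin.

The convex polygon $\Pi=\{(x,y):\zeta x-2\le y\le f(x)\}$ is bounded and has the origin in its interior. For each edge, let $W_k$ be the linear function equal to 1 on that edge. By homogeneity, it suffices to check (11) on each closed edge.

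On $\Pi$, we have $-3/(L_0-\zeta)\le x\le(Y_n+2)/\zeta$. Hence $\zeta^2x=O(\zeta)$ and $\ell_*\le2+O(\zeta)$. The chain levels are at most $Y_n$ for $x\ge0$ and at most $1+O(\zeta)$ for $x<0$. So $r$ is bounded on $\Pi$, uniformly in small $\zeta$ and in $K$.

At $\rho=e^{\theta_l}r$, the score of chain action $i$ minus that of $i+1$ is
$$(c_{i+1}-c_i)(\rho-x/s^i).\tag{B.6}$$
If $x<s^i\rho$, the scores strictly decrease from $i$ onward. Therefore, any best chain action $j$ satisfies
$$L_j\ge\sum_{i<n}\frac{c_{i+1}-c_i}{s^i}\,\mathbf 1[x<s^i\rho].\tag{B.7}$$

*Step 3: the upper edges.* Let $S=(x,f(x))$ lie on an edge of slope $L$. Then $W_k$ is a positive multiple of $y-Lx$, and we drop this multiple. By concavity, $L$ is at most the left derivative of $f$:
$$L\le\frac1B\sum_l\sum_{i<n}\frac{c_{i+1}-c_i}{s^i}\,\mathbf 1[x\le s^i\vartheta_lR_i].$$
We have $r\ge\hat r(x)-O(\zeta)$. For small $\zeta$, (B.4) and (B.5) show that $x\le s^i\vartheta_lR_i$ implies $x<s^ie^{\theta_l}r$. For $x<0$, this is immediate. By (B.7), best chain actions $j_l$ satisfy $\sum_lL_{j_l}\ge BL$. Their contributions $L_{j_l}+\zeta^2-L$ sum to at least $B\zeta^2$.

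If $L>0$, the return action contributes $K(L-\zeta-\zeta^2)$. For small $\zeta$ and large $K$, this exceeds every chain contribution, so choosing it only increases the sum.

If $L=0$, then $y=Y_n$ and $e^{\theta_l}r\ge e^{-\delta}\ell_n>3$. The return action scores at most $-K/2$, while the score of action $n$ is bounded. So the return action is not chosen. In both cases (11) holds.

*Step 4: the lower edge.* Here $W_k$ is a positive multiple of $\zeta x-y$. The return action contributes $K\zeta^2$. Chain action $i$ contributes $\zeta-\zeta^2-L_i\geq-L_0$, which is positive for $i=n$.

If $x\ge1/\zeta$, then $x>s^{n-1}e^\alpha r$ for small $\zeta$. By (B.6), only action $n$ and the return action can be chosen. All terms are positive.

If $x<1/\zeta$, every chain level is at most $1+O(\zeta)$, since $y<0$ when $x\ge0$. Also $\ell_*=2+O(\zeta)$, so $r=\ell_*>\ell_i$. At the entry $\theta_1\le0$,
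$$c_i(\ell_i-e^{\theta_1}r)<c_ir(1-e^{\theta_1})\le Kr(1-e^{\theta_1}).$$
Thus the return action is chosen at least once. The sum is at least $K\zeta^2-BL_0$, which is positive for large $K$. ∎

## Appendix C: Proof for Theorem 3

Use the game of Section V-A with $b_1=(1,0)$, $b_2=(0,-1)$, $b_3=(-1,1)$ and all costs equal to 1. Omit win and lose, so $N=4$. The reduced process and Lemmas 3 and 4 remain valid. Fix $\xi<\delta/8$. We take $D$ large and then $\eta$ small. Put $\kappa=2/D$.

Let $g_i=\ell_i(S_t)/\eta$, $r_t=\max_ig_i$ and $y_t=r_t/\sqrt t$. Then $\sum_ig_i=0$, and an iteration adds $\sigma(i-1)-\sigma(i+1)$ to $g_i$, with indices modulo 3. Also $\chi_t=-\ln(y_{t+1}/y_t)$.

Write $\rho_t/\eta=\gamma_t\sqrt t$. The numbers $\gamma_t$ lie in a geometric grid of ratio $e^\delta$. Let $\gamma$ be the largest grid point with $e^\delta\gamma\le1/3$. We claim that
$$y_t\ge e^{\delta/8}\gamma\qquad\text{for all }t\ge t_1.\tag{C.1}$$

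*Step 1: an interval of alternation.* Suppose (C.1) fails. From $t_1$ until just before its first failure, $r_t\ge\max(r_1-t,\gamma\sqrt t)$. As $\eta\to0$, we have $r_1\to\infty$, so this lower bound is uniformly large. Lemma 4 applies, and $\ln y_t$ changes by less than $\delta/8$ per iteration.

Since $y_{t_1}$ is large, there is an interval $\mathcal T$ on which
$$\delta/8\le\ln(y_t/\gamma)\le7\delta/8,$$
and over which $\ln y_t$ falls by at least $\delta/2$. Its first iteration tends to infinity as $\eta\to0$. On $\mathcal T$, Lemma 4 forces $\gamma_t\in\{\gamma,e^\delta\gamma\}$ and makes it alternate. In Steps 2–4, implicit constants depend only on $\delta$.

*Step 2: switches.* In these units, (10) has radius $w=\kappa\gamma_t\sqrt t=\Theta(\kappa r_t)$. The smallest $g_i$ is at most $-r_t/2$, so its action is not played. Label the other two actions $i,i+1$, and let $z=g_{i+1}-g_i$. Each iteration increases this difference by exactly 1. Solving (10), action $i$ has probability $\phi(z/w)$, where
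$$\phi(u)=\frac12-\frac{u}{2\sqrt{2-u^2}}\qquad(|u|\le1),$$
with $\phi=1$ to the left of this interval and $\phi=0$ to its right.

Let $\bar w=\kappa e^\delta\gamma\sqrt t$. It is large and changes by $o(1)$ per iteration. Call a maximal run of iterations with $|z|\le2\bar w$ a *switch*. A switch lasts $O(\kappa r_t)$ iterations. Outside switches, only the leading action is played and $r_t$ is constant.

After a switch from $i$ to $i+1$, the difference $g_{i+2}-g_{i+1}\ge-3r_t$ rises by 1 per iteration. So, if a switch starts with $r_t=r$, the next one starts within $4r$ iterations, unless $\mathcal T$ ends first.

*Step 3: the gain of a switch.* Consider a complete switch starting at $z=z_0$ and $r_t=r$. Its final maximum is
$$r'=r+z_0+\sum_n\phi\big((z_0+n)/w_n\big),$$
where $w_n$ is the radius in its $n$-th iteration, counted from zero. Freeze the factor $\sqrt t$ in the radii at its initial value. Since $\phi$ is Lipschitz, this changes the sum by $O(\bar w^2/t)=O(\kappa^2)$. The radius now depends only on the parity of $n$, and the sum may be extended to all $n\geq0$.

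Since $\phi(u)+\phi(-u)=1$, we have $\int_A^\infty\phi(z/w)\,dz=-A$ for $A\le-w$. The derivative of $\phi(\cdot/w)$ has total variation $O(1/w)$. By the midpoint rule with spacing 2, the even terms sum to $(1-z_0)/2+O(1/\bar w)$, and the odd terms sum to $-z_0/2+O(1/\bar w)$. Hence
$$r'=r+\tfrac12+O(\kappa^2+1/\bar w)\ge r+\tfrac14.$$

*Step 4: the contradiction.* Between the starts of consecutive switches, $r_t^2$ increases by at least $r/2$ and $t$ increases by at most $4r$. Since $y_t^2<1/8$ on $\mathcal T$, the value of $y_t$ does not decrease from one start to the next.

The remaining portions at the two ends of $\mathcal T$ last $O(r_t)=o(t)$ iterations and meet $O(1)$ switches. They change $\ln y_t$ by $O(\kappa)+o(1)$. This is less than $\delta/2$ for large $D$ and small $\eta$, contradicting Step 1. So (C.1) holds.

*Step 5: the full game.* Now fix $D$ and $\eta$. Lemma 4 applies at all $t\ge t_1$, so $\rho_t=\Theta(r(S_t))=\Omega(\sqrt t)$ and $\inf_t\lambda_t>0$. The cumulative payoff of seed is $N(S_0\wedge S_t)/\eta=O(\rho_t)$, so Lemma 3 applies. Deviations to the best ordinary action give
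$$\epsilon(\bar\sigma^T)\ge2r(S_T)/T\ge2\eta\gamma/\sqrt T\qquad(T\ge t_1).$$
Theorem 1 gives the matching upper bound. ∎
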